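# Monotone convergence of the skeletoid via two one-step inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-marginal inference for a continuous-time Markov chain on an infinite space can be based on computable approximations that increase to the transition function. Biron-Lattes, Bouchard-Côté and Campbell introduced such an approximation, the skeletoid. They proved that it converges monotonically, is doubly monotone, and satisfies an explicit error bound. Their proof represents a high power of a one-step matrix as the probability of a set of paths. We give a shorter proof that needs no description of that power. Monotonicity comes from expanding a square, the error bound from a telescoping sum, and convergence for unbounded rates from the error bound on finite subsets. The argument also covers explosive and non-conservative rate matrices.

## 1 Introduction

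Continuous-time Markov chains (CTMCs) describe counts that change at random times, such as the numbers of susceptible, infectious and recovered people in an epidemic. If new people can arrive, the state space is infinite and the jump rates are typically unbounded. The likelihood of discrete observations is then a product of entries of a *transition function* $M(t)$ that in general cannot be computed exactly.

The *pseudo-marginal* method (Andrieu and Roberts, 2009) needs only a non-negative unbiased estimate of the likelihood, and any sequence increasing to the likelihood can be turned into one. Georgoulas et al. (2017) obtained such a sequence by exponentiating larger and larger truncations of the rate matrix. Biron-Lattes, Bouchard-Côté and Campbell (2021), henceforth BBC, replaced these exponentials by the *skeletoid*, which is computed by repeatedly squaring an explicit matrix $S(\delta)$.

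The main theoretical result of BBC has three parts, stated as their Propositions 8–10 (we use the numbering of the May 2021 arXiv version). The skeletoid increases to $M(t)$ with the number $s$ of squarings, it increases with the truncation, and for bounded rates its error is of order $2^{-s}$.

In this work we derive all three parts from two inequalities about a single time step:
$$
S(2\delta)\le S(\delta)^2,
\qquad
\|M(\delta)-S(\delta)\|_\infty\le \tfrac12(\lambda\delta)^2,
$$
where $\lambda$ bounds the jump rates. The first gives monotonicity in $s$, and the second gives the error bound. Rates are bounded on every finite set of states, so monotonicity and the error bound together force convergence for arbitrary rates. A separate pathwise proof of convergence is therefore unnecessary.

Section 2 fixes the notation. Section 3 states the results and applies them to likelihood estimation, and Section 4 compares the argument with earlier work. Appendix A contains all proofs.

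## 2 Background

We recall the construction of the transition function, its truncations, and the skeletoid. Inequalities, limits and integrals of matrices are entry-wise. For a matrix $A$, let $\|A\|_\infty:=\sup_x\sum_y|A_{x,y}|$. This norm is submultiplicative.

### 2.1 Rate matrices and transition functions

A *rate matrix* on a countable set $\mathscr X$ is a real matrix $Q=(q_{x,y})$ with $q_{x,y}\ge0$ for $x\ne y$ and $\sum_{y\ne x}q_{x,y}\le -q_{x,x}$ for every $x$. We do not require equality, so $Q$ may be *non-conservative*.

Write $Q=D+B$, where $D$ is the diagonal part. The transition function is given by Feller's construction:
$$
M(t):=\sum_{n\ge0}J_n(t),\qquad
J_0(t):=e^{tD},\qquad
J_{n+1}(t):=\int_0^t e^{(t-u)D}BJ_n(u)\,\mathrm du. \tag{1}
$$
Here $J_n(t)_{x,y}$ is the probability that the chain started at $x$ is at $y$ at time $t$ after exactly $n$ jumps. The recursion conditions on the first jump. Thus $M(t)_{x,y}=\mathbb P_x(X(t)=y)$ when $Q$ is non-explosive. In general $M$ is the *minimal* transition function, and for finite $\mathscr X$ it equals $e^{tQ}$.

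We use only the defining properties of a transition function (Feller, 1940; Anderson, 1991, Thm. 2.2.2):
$$
\|M(t)\|_\infty\le1,\qquad M(t+u)=M(t)M(u),\qquad t,u\ge0. \tag{2}
$$

### 2.2 Truncating the state space

For $V\subseteq\mathscr X$, the submatrix $Q_V:=(q_{x,y})_{x,y\in V}$ is a rate matrix on $V$. A subscript $V$ on any other matrix means that it is built from $Q_V$ and then extended by zeros outside $V\times V$.

The following fact is classical (Anderson, 1991, Prop. 2.2.14). It holds because a path with finitely many jumps visits finitely many states, and we include the proof.

**Proposition 1.** *For all $t\ge0$ and $x,y\in\mathscr X$, we have $M(t)_{x,y}=\sup_{V\text{ finite}}M_V(t)_{x,y}$.*

### 2.3 The skeletoid

For $\delta\ge0$, BBC define
$$
S(\delta)_{x,y}:=
\begin{cases}
e^{q_{x,x}\delta} & \text{if } x=y,\\[2pt]
q_{x,y}\,\delta\, e^{q_{x,x}\delta} & \text{if } x\ne y \text{ and } q_{x,x}=q_{y,y},\\[2pt]
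q_{x,y}\,\dfrac{e^{q_{y,y}\delta}-e^{q_{x,x}\delta}}{q_{y,y}-q_{x,x}} & \text{otherwise.}
\end{cases} \tag{3}
$$
Both off-diagonal cases equal $q_{x,y}\int_0^\delta e^{q_{x,x}(\delta-u)}e^{q_{y,y}u}\,\mathrm du$. Hence $S$ consists of the first two terms of (1):
$$
0\le S(\delta)=J_0(\delta)+J_1(\delta)\le M(\delta). \tag{4}
$$
For $s\in\mathbb Z_+=\{0,1,\dots\}$, the *skeletoid* and its truncations are
$$
M^{(s)}(t):=S(t2^{-s})^{2^s},\qquad M_V^{(s)}(t):=S_V(t2^{-s})^{2^s}.
$$
BBC pad $Q_V$ with zeros before applying (3). This gives the same entries on $V\times V$, which are the entries they compare.

## 3 The skeletoid on countable state spaces

Throughout this section, $Q$ is an arbitrary rate matrix and $t\ge0$.

### 3.1 Double monotonicity

Raising $s$ by one replaces each factor $S(2\delta)$ by $S(\delta)^2$. The difference between these is the square of a non-negative matrix, just as $(1+a)^2-(1+2a)=a^2$. Enlarging $V$ only replaces zero entries of $S_V(\delta)$ by non-negative ones.

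**Proposition 2.** *If $V\subseteq W\subseteq\mathscr X$ and $s\le s'$, then*
$$
0\le M_V^{(s)}(t)\le M_W^{(s')}(t)\le M(t).
$$

The case $s=s'$ is Proposition 9 of BBC.

### 3.2 Approximation error

Every term of (1) that is missing from (4) contains at least two factors $B$, so the error of one step is quadratic in $\delta$. Over several steps these errors at most add up.

**Proposition 3.** *If $\lambda:=\sup_x|q_{x,x}|<\infty$, then for all $s\in\mathbb Z_+$,*
$$
\|M(t)-M^{(s)}(t)\|_\infty\le(\lambda t)^2\,2^{-(s+1)}.
$$

This is Proposition 10 of BBC without its remainder $O((\lambda t)^32^{-2s})$. In particular, any $s$ with $2^s\ge(\lambda t)^2/(2\epsilon)$ guarantees an error of at most $\epsilon$.

### 3.3 Convergence for unbounded rates

Proposition 3 applies to $Q_V$ for every finite $V$. By monotonicity, the limit of the skeletoid therefore lies above every such $M_V(t)$ and below $M(t)$. Proposition 1 then identifies it.

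**Proposition 4.** *Let $V_0\subseteq V_1\subseteq\cdots$ be sets, finite or infinite, with union $\mathscr X$. Let $s_n\in\mathbb Z_+$ be non-decreasing with $s_n\to\infty$. Then*
$$
M_{V_n}^{(s_n)}(t)\uparrow M(t)\qquad\text{as }n\to\infty.
$$
*In particular, taking $V_n=\mathscr X$ and $s_n=n$ gives $S(t2^{-s})^{2^s}\uparrow M(t)$ as $s\to\infty$.*

For non-explosive $Q$, the last assertion is Proposition 8 of BBC. The first is the joint limit in truncation and accuracy that their samplers use.

### 3.4 Estimating the likelihood

For completeness, we record how the results enter the estimator of BBC, which builds on Rhee and Glynn (2015). This step is theirs. Suppose that states $x_0,\dots,x_d$ are observed, separated by times $\Delta t_1,\dots,\Delta t_d$. Take $V_n$ and $s_n$ as in Proposition 4, with each $V_n$ finite and non-empty, and set
$$
L:=\prod_{i=1}^d M(\Delta t_i)_{x_{i-1},x_i},\qquad
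a_n:=\prod_{i=1}^d M_{V_n}^{(s_n)}(\Delta t_i)_{x_{i-1},x_i},\qquad
\lambda_n:=\max_{x\in V_n}|q_{x,x}|.
$$

**Proposition 5.** *Let $N$ have a positive probability mass function $p$ on $\mathbb Z_+$. Then*
$$
Z:=a_0+\frac{a_{N+1}-a_N}{p(N)}
$$
*is non-negative and has mean $L$. Suppose also that, for some $c,\rho>0$ and all $i,n$, the numbers*
$$
[M(\Delta t_i)-M_{V_n}(\Delta t_i)]_{x_{i-1},x_i}
\qquad\text{and}\qquad
(\lambda_n\Delta t_i)^2\,2^{-(s_n+1)}
$$
*are at most $ce^{-\rho n}$. Then $\operatorname{Var}(Z)<\infty$ whenever $p(n)\propto e^{-\beta n}$ with $0<\beta<2\rho$.*

## 4 Related work

The only earlier proof of these properties of the skeletoid that we know is that of BBC. It first shows that $M^{(s)}(t)_{x,y}$ is the probability of ending at $y$ with at most one jump in each of $2^s$ time bins. This takes an induction over the bins using the Markov property, with an absorbing state added in the non-conservative case (their Lemmas 12, 14 and 15). Convergence then follows by showing that fine bins almost surely separate all jumps (their Lemma 16). The error bound uses a coupling with a Poisson process and an asymptotic expansion. Double monotonicity has its own induction, and the joint limit combines Anderson's truncation result with a proposition on double sequences.

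We keep two of these ingredients: the one-jump integral behind (4), which appears in their Lemma 14, and the truncation result. Both are verified here. The representation of the power, the absorbing state, the almost sure argument, the coupling and the expansion are not needed, and one argument gives both the ordinary and the joint limit. The original proof does supply a probabilistic meaning for $M^{(s)}(t)$, which ours does not. The remainder-free bound in Proposition 3 can also be extracted from an intermediate estimate in that proof, so our contribution is the argument rather than the constant.

The tools we use are familiar. The telescoping sum is the one in the usual proof of the Lie product formula (Reed and Simon, 1980, Sec. VIII.8). Passing from a one-step inequality to a monotone dyadic limit is the device behind the semigroup of Nisio (1976). Discretizations allowing one jump per step, with error bounds of the same form for bounded rates, are used in probabilistic model checking (Zhang and Neuhäußer, 2010). For scaling and squaring with non-negative finite matrices, see Xue and Ye (2013) and Sherlock (2018).

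## 5 Conclusions

The guarantees for the skeletoid follow from its behaviour over one step. Halving the step or enlarging the state space can only increase it, it stays below the transition function, and its error is quadratic when rates are bounded. The proofs of Propositions 2–4 use no other feature of formula (3). Other non-negative one-step approximations can therefore be validated for pseudo-marginal inference by checking the same properties, even if their powers have no interpretation in terms of paths.

## A Proofs

All infinite sums and integrals below have non-negative terms, so Tonelli's theorem allows them to be reordered.

**Proof of Proposition 1.** Put $f_z(u):=e^{q_{z,z}u}$ and let $*$ denote convolution on $[0,\infty)$. Writing out the matrix products in (1) gives
$$
M(t)_{x,y}=\sum_{n\ge0}\ \sum_{x=z_0,z_1,\dots,z_n=y}
B_{z_0,z_1}\cdots B_{z_{n-1},z_n}\,(f_{z_0}*\cdots*f_{z_n})(t).
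$$
The same formula for $Q_V$ shows that $M_V(t)_{x,y}$ is the sum of those terms with every $z_i\in V$. The terms are non-negative, and any finitely many of them involve only finitely many states. The claim follows. ∎

**Proof of Proposition 2.** Let $E:=e^{\delta D}$ and $J:=J_1(\delta)$. Splitting the integral at $u=\delta$ gives
$$
J_1(2\delta)=\int_0^{2\delta}e^{(2\delta-u)D}Be^{uD}\,\mathrm du=EJ+JE.
$$
Since $J\ge0$, it follows that
$$
S(2\delta)=E^2+EJ+JE\le(E+J)^2=S(\delta)^2. \tag{5}
$$
Also, by (3), $S_V(\delta)$ is $S(\delta)$ with the entries outside $V\times V$ set to zero. With (4), this gives
$$
0\le S_V(\delta)\le S_W(\delta)\le M(\delta). \tag{6}
$$
Powers preserve inequalities between non-negative matrices. The $2^s$-th power of (5), applied to $Q_W$ with $\delta=t2^{-(s+1)}$, is $M_W^{(s)}(t)\le M_W^{(s+1)}(t)$. By (2), the $2^s$-th power of (6) with $\delta=t2^{-s}$ is $0\le M_V^{(s)}(t)\le M_W^{(s)}(t)\le M(t)$. These hold for every $s$, which proves the claim. ∎

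**Proof of Proposition 3.** Let $m:=2^s$ and $\delta:=t/m$. Applying the recursion in (1) twice,
$$
M(\delta)-S(\delta)=\sum_{n\ge0}J_{n+2}(\delta)
=\int_0^\delta\!\!\int_0^u e^{(\delta-u)D}B\,e^{(u-v)D}B\,M(v)\,\mathrm dv\,\mathrm du.
$$
We have $\|B\|_\infty\le\lambda$, and the other three factors have norm at most $1$. Hence $\|M(\delta)-S(\delta)\|_\infty\le(\lambda\delta)^2/2$. Next,
$$
M(t)-M^{(s)}(t)=M(\delta)^m-S(\delta)^m
=\sum_{j=0}^{m-1}M(\delta)^j\,[M(\delta)-S(\delta)]\,S(\delta)^{m-1-j}.
$$
By (2) and (4), $M(\delta)$ and $S(\delta)$ have norm at most $1$. The sum therefore has norm at most $m(\lambda\delta)^2/2=(\lambda t)^22^{-(s+1)}$. ∎

**Proof of Proposition 4.** By Proposition 2, $M_{V_n}^{(s_n)}(t)$ increases to some matrix $K\le M(t)$. Let $V$ be finite. Then $V\subseteq V_n$ for all large $n$, so
$$
K\ge\lim_{n\to\infty}M_V^{(s_n)}(t)=M_V(t).
$$
Here the inequality is Proposition 2, and the equality is Proposition 3 applied to $Q_V$. Taking the supremum over finite $V$ and using Proposition 1 gives $K\ge M(t)$. ∎

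**Proof of Proposition 5.** Propositions 2 and 4 give $0\le a_n\uparrow L$. Hence $Z\ge0$ and $\mathbb E[Z]=a_0+\sum_{n\ge0}(a_{n+1}-a_n)=L$.

Under the additional assumptions, Proposition 3 applied to $Q_{V_n}$ shows that each factor of $a_n$ is within $2ce^{-\rho n}$ of the corresponding factor of $L$. All factors lie in $[0,1]$, so $a_{n+1}-a_n\le L-a_n\le2cd\,e^{-\rho n}$. Therefore
$$
\operatorname{Var}(Z)\le\mathbb E[(Z-a_0)^2]=\sum_{n\ge0}\frac{(a_{n+1}-a_n)^2}{p(n)}
\le\frac{4c^2d^2}{1-e^{-\beta}}\sum_{n\ge0}e^{-(2\rho-\beta)n}<\infty. \qquad ∎
$$
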